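# Minimax Rates for Selecting Rolling Windows and Discount Factors in FAR Models with Structural Instabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a factor-augmented regression (FAR) forecast can be made by selecting its estimation window. There are $N$ series and $T$ dates, and the coefficients and loadings drift with Hölder smoothness $s\ge2$. The best nonrandom window has excess mean squared forecast error (MSFE) of order $1/N+T^{-2/3}$. We prove that the minimax rate over all data-driven windows is
$$\frac1N+T^{-2s/(2s+1)}+T^{-8/9},$$
and that a feasible criterion attains it. The first two terms are the minimax rate over all forecasts. Rolling least squares with a selected window is therefore rate optimal up to $s=4$, where it saturates. For exponential discounting with polynomially growing memory, the barrier is $T^{-19/24}$, so selecting a discount factor falls short already at $s=2$.

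## 1 Introduction

Since Stock and Watson (2002), it has been routine to forecast with a few principal components of a large panel. Bai and Ng (2002, 2006) and Bai (2003) provide the theory for constant parameters, and Su and Wang (2017) allow the loadings to drift. When parameters drift, forecasters either drop old observations or discount them, and they must decide by how much.

Pesaran and Timmermann (2007) and Hirano and Wright (2022) study cross-validation for this choice. Giraitis, Kapetanios and Price (2013) select the rate of downweighting, and Brock and Nagler (2026) give risk bounds that are uniform over families of weights. Inoue, Jin and Rossi (2017) take the conditional MSFE at the end of the sample as their objective. They select the window whose forecast is nearest to a local linear pilot forecast. Djogbenou (2026) extends this criterion to FAR models with time-varying loadings.

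In the last two papers, a window of length $R$ has variance of order $1/R$ and squared bias of order $R^2/T^2$. This points to the rate $T^{-2/3}$, and none of the loss bounds in Djogbenou (2026) is smaller than $1/N+T^{-2/3}$. However, the benchmark in both papers is the smallest *realized* loss over the candidate windows, and a bias–variance calculation does not give its size. It has thus remained unknown how good the best window is, how good a selected window can be, and what is lost by using a rolling window at all.

This paper answers the three questions. Let $n=\min(N,\lfloor T^{2/3}\rfloor)$. The best nonrandom window has expected loss of order $1/n$. We show that the best realized window has expected loss of order exactly $n^{-4/3}$. We also find the minimax rate over all forecasts. Together, these results give the exact minimax rate of window selection. Parallel results show that a selected discount factor is polynomially less accurate than a selected window.

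The reason is that the signed forecast error, as a function of $R$, behaves like a running mean. It usually crosses zero many times before the bias takes over. The loss of the best window is governed by the rare paths that never land near zero.

Some related ideas come from other areas. Hazelton (1998) and Sain and Scott (2002) obtain faster rates in density estimation from bandwidths at which the *bias* vanishes. Devroye and Lugosi (2000) show that the best variable bandwidth cannot be matched from data. Here the bias need not vanish at any window, and the cancellation comes from the noise. Vysotsky (2015) studies random walks that avoid a fixed bounded set, while our problem involves a thin, widening set. For discounting, we use the results on random polynomials of Dembo, Poonen, Shao and Zeitouni (2002), whose exponent was found by Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022).

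Section 2 describes the framework, Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in Appendix A. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. Positive constants $c,C,C_p$ depend only on the constants in the assumptions and on the law of the forecast error. We write $A\asymp B$ when $cB\le A\le CB$ for all large $T$.

## 2 Settings and Framework

The model is
$$y_{t+1}=\mu_t+\varepsilon_{t+1},\qquad \mu_t=\delta(t/T)^\top z_t,\qquad x_t=\Lambda(t/T)f_t+e_t .$$
Here $x_t\in\mathbb R^N$, and $z_t=(f_t^\top,w_t^\top)^\top$ contains $r\ge1$ latent factors and $q\ge1$ observed regressors, with $r$ and $q$ fixed and known. We partition $\delta=(\alpha^\top,\beta^\top)^\top$ accordingly. The forecaster observes $(y_t,x_t,w_t)$ for $t\le T$.

We consider two ways of weighting date $T-j$, for $0\le j<T$:
$$\varpi_j=R^{-1}\mathbf 1\{j\le R\}\quad\text{(rolling window)},\qquad \varpi_j=R^{-1}e^{-j/R}\quad\text{(discounting)}.$$
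Let $\hat A_R$ contain $r$ leading orthonormal eigenvectors of $N^{-1}\sum_{j\ge0}\varpi_jx_{T-j}x_{T-j}^\top$. Set $\tilde f_{t,R}=\hat A_R^\top x_t/\sqrt N$ and $\hat z_{t,R}=(\tilde f_{t,R}^\top,w_t^\top)^\top$. The forecast $\hat y_R$ is the fitted value at $\hat z_{T,R}$ from the $\varpi$-weighted regression of $y_{T-j+1}$ on $\hat z_{T-j,R}$, $j\ge1$.

The factors are thus re-estimated for every $R$. With rolling weights, $\hat y_R$ is the forecast of Djogbenou (2026) based on $R+1$ dates. So that expectations exist, every forecast is truncated to $[-T,T]$ and is set to $T$ if its regression is singular.

The MSFE of any forecast $\hat y$ is $\mathrm E\varepsilon_{T+1}^2+\mathrm E(\hat y-\mu_T)^2$. The infeasible loss of $R$ is therefore
$$C^0_{NT}(R)=(\hat y_R-\mu_T)^2 .$$
The candidate set $\Theta$ consists of the integers in $[\underline R,\overline R]$ for rolling windows, and of the whole interval for discounting.

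To define the pilot, let $R_0=\lceil T^{2s/(2s+1)}\rceil$ and estimate the factors on the rolling window $R_0$. Regress $y_{T-j+1}$ on
$$Z_j=\big(1,\ j/R_0,\ \dots,\ (j/R_0)^{\lceil s\rceil-1}\big)^\top\otimes\hat z_{T-j,R_0},\qquad j=1,\dots,R_0,$$
and let $\ddot y$ be the fitted value at $Z_0$. Following Inoue, Jin and Rossi (2017), we select
$$\hat R=\arg\min_{R\in\Theta}\,(\hat y_R-\ddot y)^2. \tag{1}$$
If the minimum is not attained, we set $\hat R=\underline R$. This event has negligible probability by Lemma A.1.

## 3 Main Results

The moment conditions below are required for every $p\ge2$.

**Assumption 1** (Predictors)

(a) The first entry of $w_t$ is $1$, $\|z_t\|_p\le C_p$, and $\mathrm E z_tz_t^\top=\Sigma\ge cI$.

(b) For $\zeta_t=z_tz_t^\top$ and for $\zeta_t=|z_t|^4$, every interval $I$ of dates satisfies $\|\sum_{t\in I}(\zeta_t-\mathrm E\zeta_t)\|_p\le C_p|I|^{1/2}$.

**Assumption 2** (Idiosyncratic errors) Let $\Gamma_{ut}=\mathrm E(e_u^\top e_t)/N$. For every date $u$ and all nonrandom $a_t\in\mathbb R^N$ and $b_t\in\mathbb R$:

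(a) $\mathrm Ee_t=0$ and $\|\sum_ta_t^\top e_t\|_p\le C_p(\sum_t|a_t|^2)^{1/2}$.

(b) $\sum_t|\Gamma_{ut}|\le C$ and $\|\sum_tb_t(e_u^\top e_t/N-\Gamma_{ut})\|_p\le C_p(\sum_tb_t^2/N)^{1/2}$.

**Assumption 3** (Forecast errors) The $\varepsilon_t$ are i.i.d. with mean zero, variance one, finite moments of all orders, and a bounded density with finite Fisher information. The sequences $\{z_t\}$, $\{e_t\}$ and $\{\varepsilon_t\}$ are mutually independent.

**Assumption 4** (Smoothness) For some $s\ge2$, the functions $\delta$ and $\Lambda/\sqrt N$ and their first $\lceil s\rceil-1$ derivatives are bounded by $C$. The last derivative is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $C$. Also, $\Lambda(1)^\top\Lambda(1)/N\ge cI$.

Evaluating all functions at $1$, define
$$\eta=\alpha^\top(\Lambda^\top\Lambda)^{-1}\Lambda^\top e_T,\qquad \gamma=\begin{pmatrix}\alpha'-\Lambda'^\top\Lambda(\Lambda^\top\Lambda)^{-1}\alpha\\ \beta'\end{pmatrix}.$$
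The variable $\eta$ is the error from not observing $f_T$. The vector $\gamma$ is the drift of the coefficients net of the drift of the loadings.

**Assumption 5** (Nondegeneracy) $|\gamma|\ge c$ and $N\,\mathrm{Var}(\eta)\ge c$.

**Assumption 6** (Candidate sets) For a fixed $\theta\in(0,1/3)$, which may be arbitrarily small, $N\ge T^\theta$. The endpoints of $\Theta$ are integers with $1\le\underline R\le\lfloor T^{2/3}\rfloor\le\overline R<T$. For discounting, we also require $\underline R\ge T^\theta$ and $\overline R\le T^{1-\theta}$.

Assumptions 1 and 2 allow serially dependent predictors, and idiosyncratic errors that are heteroskedastic and correlated in both dimensions. Assumption 3 is stronger than the martingale difference condition in Djogbenou (2026), and it excludes lags of $y_t$ from $w_t$. The smooth-drift designs in that paper, DGPs 5 and 6, satisfy Assumptions 1–5 when the factor is started from its stationary law.

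Recall that $n=\min(N,\lfloor T^{2/3}\rfloor)$, and let $R_*=\min(\underline R,n)$.

**Theorem 1 (Order for the best rolling window).** *If Assumptions 1–6 hold and $\overline R\le T^{1-\theta}$, then rolling windows satisfy*
$$\min_{R\in\Theta}\mathrm E\,C^0_{NT}(R)\asymp n^{-1}, \tag{2}$$
$$\mathrm E\min_{R\in\Theta}C^0_{NT}(R)\asymp n^{-4/3}+R_*^{1/2}n^{-3/2}. \tag{3}$$
*The upper bounds need neither Assumption 5 nor the restriction $\overline R\le T^{1-\theta}$. The lower bounds do not need that restriction if the model is affine, meaning that $\Lambda$ is constant and $\delta$ is affine.*

When short windows are allowed, exchanging the minimum and the expectation raises the rate to the power $4/3$. Indeed, the error at window $R$ lies within $cn^{-1/2}$ of zero with probability about $\sqrt{R/n}$. These probabilities add up to a constant at $R\approx n^{1/3}$. Beyond that point, the path can avoid small values only by staying away from zero until $R\approx n$. This has probability of order $\sqrt{n^{1/3}/n}=n^{-1/3}$.

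**Theorem 2 (Order for the best discount factor).** *If Assumptions 1–6 hold, then discounting satisfies*
$$\mathrm E\inf_{R\in\Theta}C^0_{NT}(R)=n^{-1}(R_*/n)^{3/16}\,T^{o(1)}. \tag{4}$$

Under discounting, the error is a smooth function of $R$, and it is more likely to keep one sign. This is why $3/16$ replaces $1/2$.

Let $\mathcal P_s$ be the class of models satisfying Assumptions 1–5 with fixed constants and a fixed law of $\varepsilon_t$. We take the constants loose enough that the following affine *benchmark model* satisfies the bounds strictly. All entries of $f_t$ and $e_t$, and the nonconstant entries of $w_t$, are i.i.d. $\mathrm N(0,1)$. The loadings are constant with $\Lambda^\top\Lambda=NI_r$, and $\mu_t=f_{1t}+t/T$.

**Theorem 3 (Minimax rate over all forecasts).** *If $N\ge T^\theta$, then*
$$\inf_{\hat y}\sup_{\mathcal P_s}\mathrm E(\hat y-\mu_T)^2\asymp\sup_{\mathcal P_s}\mathrm E(\ddot y-\mu_T)^2\asymp\frac1N+T^{-2s/(2s+1)}.$$

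The pilot has bias of order $(R_0/T)^s$, compared with the bound $R_0/T$ in Djogbenou (2026, Theorem 2), although its principal components ignore the drift in the loadings. A fixed projection of the panel recovers the factors up to a matrix, as in Pesaran (2006) and Fan and Liao (2022). Here that matrix varies smoothly over time, and the polynomial terms absorb it.

Our main result follows. The infima are over all rules $\check R$ that map the data into $\Theta$.

**Theorem 4 (Minimax rate of selection).** *Suppose Assumption 6 holds. For rolling windows,*
$$\inf_{\check R}\sup_{\mathcal P_s}\mathrm E\,C^0_{NT}(\check R)\asymp\frac1N+T^{-2s/(2s+1)}+T^{-8/9}+\frac{\sqrt{\underline R}}{T}. \tag{5}$$
*For discounting,*
$$\inf_{\check R}\sup_{\mathcal P_s}\mathrm E\,C^0_{NT}(\check R)=\Big(\frac1N+\underline R^{\,3/16}\,T^{-19/24}\Big)T^{o(1)}. \tag{6}$$
*The rule (1) attains both rates.*

To interpret the theorem, take $N\ge T$. If every window is a candidate, a selected rolling window attains the minimax rate over all forecasts if and only if $s\le4$. It does so by inheriting the accuracy of the pilot. Beyond $s=4$, even knowledge of $\mu_T$ would not bring the rate below $T^{-8/9}$.

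Short windows are needed for this gain. When $s=2$, the rate $T^{-4/5}$ is attainable if and only if $\underline R=O(T^{2/5})$. A minimum window of order $T^{2/3}$ removes the gain entirely. Finally, since $19/24<4/5$, no rule for selecting a discount factor from $\Theta$ attains the minimax rate for any $s\ge2$.

Djogbenou (2026, Theorem 3) obtains loss efficiency on sparse candidate sets under a lower bound on the smallest loss. That bound requires $n\min_RC^0_{NT}(R)$ to stay away from zero. By (3), it fails when all windows are candidates and $\underline R=o(n)$. The next result shows when efficiency holds in mean.

**Corollary 1 (Loss efficiency).** *Suppose Assumption 6 holds, $\underline R\le T^{2/9}$, $\overline R\le T^{1-\theta}$ and $N/T^{8/9}\to\infty$. For rolling windows with $s>4$, and for discounting with any $s\ge2$,*
$$\sup_{\mathcal P_s}\frac{\mathrm E\,C^0_{NT}(\hat R)}{\mathrm E\inf_{R\in\Theta}C^0_{NT}(R)}\to1 .$$
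*For rolling windows with $s<4$, this supremum diverges for every selection rule.*

## 4 Conclusion

The rate $T^{-2/3}$ describes windows fixed in advance. For selected windows, the minimax rate agrees with that of unrestricted forecasts until it reaches $T^{-8/9}$. For selected discount factors, it stops at $T^{-19/24}$. Factor estimation adds $1/N$ in each case. The proofs concern one-step forecasts with strictly exogenous predictors. Whether the same exponents hold with lagged dependent variables or overlapping multi-step errors remains open.

## Appendix A: Proofs of Results

**Conventions.** We count time backward. The subscript $j$ refers to date $T-j+1$ for $y$ and $\varepsilon$, and to date $T-j$ for everything else. Thus $y_j=\mu_j+\varepsilon_j$ for $1\le j<T$, and the target is $\mu_0$.

We divide $x_j$, $e_j$ and $\Lambda$ by $\sqrt N$. We then transform the factors by a constant matrix, bounded and with bounded inverse, so that $\Lambda_0^\top\Lambda_0=I_r$. This leaves the forecasts, $\mu_j$, $\eta$ and $\gamma^\top z_j$ unchanged, and now $\eta=\alpha_0^\top\Lambda_0^\top e_0$.

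An event is *negligible* if its probability can be made $O(T^{-p})$ for any fixed $p$. Because forecasts are truncated, such events do not affect our bounds on expected losses. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if for every $\iota>0$ we have $|\xi|\le T^\iota b$ outside a negligible event, simultaneously over all indices.

Let $\mathcal X=\sigma(\{z_j\},\{e_j\})$ and $\mathcal G_i=\sigma(\mathcal X,\varepsilon_1,\dots,\varepsilon_i)$. Before truncation, $\hat y_R-\mu_0$ equals
$$D_R=\sum_{j\ge1}\pi_{jR}\varepsilon_j+b_R,\qquad \pi_{jR}=\varpi_j\hat z_0^\top\Big(\sum_{i\ge1}\varpi_i\hat z_i\hat z_i^\top\Big)^{-1}\hat z_j,\qquad b_R=\sum_{j\ge1}\pi_{jR}\mu_j-\mu_0 .$$
Both $\pi_{jR}$ and $b_R$ are $\mathcal X$-measurable. We set $D_R=\infty$ if the regression is singular. Outside the negligible event $\{|\mu_0|>T/2\}$, we have $\min(D_R^2,1)\le C^0_{NT}(R)\le D_R^2$.

Define
$$\omega=(z_0^\top\Sigma^{-1}z_0)^{1/2},\qquad a_j=\frac{z_0^\top\Sigma^{-1}z_j}{\omega},\qquad S_m=\sum_{j=1}^ma_j\varepsilon_j,\qquad \kappa=-\nu\gamma^\top z_0,$$
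where $\nu=1/2$ for rolling windows and $\nu=1$ for discounting. The intercept and the Cauchy–Schwarz inequality give $\omega\ge1$. Also let
$$\ell_R=N^{-1/2}+R/T,\qquad \psi_R=\ell_R+R^{-1/2}.$$
Then $\ell_R\le2n^{-1/2}$ for $R\le n$, and $\ell_R\ge n^{-1/2}/2$ for $R\ge n$. Put $\chi_R=N^{-1/2}+R^{-1/2}$ in an affine model and $\chi_R=\psi_R$ otherwise.

We state four lemmas under Assumptions 1–4 and $N\ge T^\theta$. We then prove the theorems, followed by the lemmas.

**Lemma A.1.** *Fix $\vartheta>0$. The following hold simultaneously for $T^\vartheta\le R\le T^{1-\vartheta}$. For rolling windows in an affine model, they hold for $T^\vartheta\le R<T$.*

1. *$D_R=\omega\sum_{j\ge1}\varpi_ja_j\varepsilon_j+\eta+\kappa R/T+O_\prec(\chi_R\psi_R)$.*
2. *For rolling windows, $R\pi_{jR}-\omega a_j\prec\chi_R$ for $j\le R$, and $b_R-\eta-\kappa R/T\prec\chi_R\psi_R$.*
3. *For discounting, $D_R$ is continuous in $R$ outside a negligible event.*

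**Lemma A.2.** *If $\sum_jc_j^2=1$, the density of $\sum_jc_j\varepsilon_j$ is at most $C$. If $\max_j|c_j|$ is also sufficiently small, the density is at least $c$ on $[-1,1]$.*

For rolling windows, set
$$U_R=\frac{RD_R}{\omega},\qquad a_{jR}=\frac{R\pi_{jR}}{\omega},\qquad Y_R=S_R+\frac{R\eta+\kappa R^2/T}{\omega}.$$
Since $|\kappa|\le C\omega$, the drift of $Y$ per step is at most $Kn^{-1/2}$ in absolute value up to time $n$, where $K=C(1+\sqrt N|\eta|)\ge1$. All moments of $K$ and $\omega$ are bounded.

Let $\lambda=T^{\theta/100}\le n^{1/100}$. By Assumption 1 and Lemma A.1(2), there is an event $\mathcal E\in\mathcal X$ with negligible complement on which $K\le\lambda$, $\max_j|a_j|\le\lambda$, and
$$\Big|\sum_{j\in I}(a_j^2-1)\Big|\le\lambda|I|^{1/2}\ \text{ for every interval }I,\qquad \sum_{j\in I}a_j^4\le C|I|\ \text{ if }|I|\ge\lambda^3, \tag{A.1}$$
$$|a_{jR}-a_j|\le\lambda R^{-1/2},\qquad R\,|b_R-\eta-\kappa R/T|\le\lambda\qquad(j\le R,\ n^{1/3}\le R\le n). \tag{A.2}$$
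From (A.1), $(|I|-\lambda^2)/2\le\sum_{j\in I}a_j^2\le(3|I|+\lambda^2)/2$. From (A.2) and Rosenthal's inequality, outside a negligible event,
$$|\mathrm E(U_R-Y_R\mid\mathcal G_i)|\le\lambda^2\qquad(n^{1/3}\le i\le R\le n). \tag{A.3}$$

**Lemma A.3.** *There is $p_0\in(0,1)$ with the following property. Let $k\in[n^{1/3},n^{1/2}]$ and $i\in[k,n-k]$ be integers. On $\mathcal E$, if $|Y_i|\le\lambda^2$ and (A.3) holds for this $i$, then*
$$\mathrm P\big(|U_R|\le k^{-1/2}\text{ for some }R\in(i,i+k]\ \big|\ \mathcal G_i\big)\ge p_0 .$$

**Lemma A.4.** *Let $k\in[n^{1/3},n]$ and $i\ge0$ be integers, and let $0<u\le n-i$. Let $B$ be the event that $|Y_m|>\lambda^2$ for all $m\in[i+k,i+u]$. On $\mathcal E$, if $|Y_i|\le\lambda^2$, then*
$$\mathrm E\big[(1+Y_n^2/n)\mathbf 1_B\mid\mathcal G_i\big]\le CK^4\sqrt{k/u}.$$

We also use three known results.

**(S)** For independent centered $\xi_j$ and $p>2$, there is a Brownian motion $W$ on an extended space such that
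$$\mathrm E\max_m\Big|\sum_{j\le m}\xi_j-W\Big(\sum_{j\le m}\mathrm E\xi_j^2\Big)\Big|^p\le C_p\sum_j\mathrm E|\xi_j|^p$$
(Sakhanenko, 1985; see Shao, 1995). Hence, on $\mathcal E$ and for a given $i$, there is a Brownian motion $W$ independent of $\mathcal G_i$ such that, outside a negligible event,
$$|S_m-S_i-W(v_m)|\le\lambda^2\quad(i\le m<T),\qquad v_m=\sum_{i<j\le m}a_j^2. \tag{A.4}$$

**(B)** A Brownian motion with constant drift, started at $x>0$ and conditioned to equal $y>0$ at time $v$, stays positive on $[0,v]$ with probability $1-e^{-2xy/v}$.

**(P)** Let $G$ be the centered stationary Gaussian process with covariance $\operatorname{sech}(t/2)$. If $L\to\infty$ and $\epsilon_L\to0$, with either sign, then
$$\mathrm P\big(G\ge\epsilon_L\text{ on }[0,L]\big)=e^{-3L/16+o(L)}.$$
Dembo et al. (2002, Lemma 2.3) prove this with exponent $b/4$, and $b=3/4$ by FitzGerald et al. (2022, Section 3.1).

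### Proof of the upper bounds in Theorem 1

Lemma A.1(1) at $R=\lfloor T^{2/3}\rfloor$ gives $\mathrm E\,C^0_{NT}(R)\le C/n$. This proves the upper bound in (2), and also that in (3) when $\underline R>n$. Assume now that $\underline R\le n$. We work conditionally on $\mathcal X$, on the event $\mathcal E$, and set
$$M=\min_{\underline R\le R\le n}|U_R|/R .$$

Fix an integer $k\in[n^{1/3},n^{1/2}]$ and let $k'=\max(k,\underline R)$. Define
$$\tau_0=0,\qquad\tau_{l+1}=\min\{m\ge\tau_l+k':|Y_m|\le\lambda^2\},\qquad u_l=\frac{n}{4(l+1)^2},$$
with $\min\emptyset=\infty$. Note that $\sum_lu_l<n/2$. For $l\ge1$, say that trial $l$ succeeds if $|U_R|\le k^{-1/2}$ for some $R\in(\tau_l,\tau_l+k]$. A success completed by time $n$ implies $M\le k^{-3/2}$.

Let $L$ be the first $l$ with $\tau_{l+1}-\tau_l>u_l$. Then $L\le\sqrt n$ and $\tau_L+u_L<n/2$. Let $F_l$ be the event that $L\ge l$ and trials $1,\dots,l-1$ all fail. This event belongs to $\mathcal G_{\tau_l}$. Applying Lemma A.3 at the successive stopping times gives $\mathrm P(F_l\mid\mathcal X)\le(1-p_0)^{l-1}$, up to a negligible term.

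The event $\{M>k^{-3/2}\}$ is contained in $\bigcup_l(F_l\cap\{L=l\})$. Lemma A.4, applied at $\tau_l$ with $(k',u_l)$ in place of $(k,u)$, therefore gives
$$\mathrm E\big[(1+Y_n^2/n)\mathbf 1\{M>k^{-3/2}\}\mid\mathcal X\big]\le CK^4\sum_{l\ge0}(1-p_0)^{l-1}\sqrt{k'/u_l}\le CK^4\sqrt{k'/n}. \tag{A.5}$$

Now let $k_m=2^m\lceil n^{1/3}\rceil$, for those $m\ge0$ with $k_m\le n^{1/2}$. Then
$$M^2\le M^2\mathbf 1\{M>k_0^{-3/2}\}+8\sum_{m\ge1}k_m^{-3}\mathbf 1\{M>k_m^{-3/2}\}+8n^{-3/2}.$$
By (A.3), $M^2\le U_n^2/n^2\le(2/n)(1+Y_n^2/n)$ outside a negligible event. Use this in the first term and apply (A.5) to each indicator. The series is geometric, so the conditional expectation is at most
$$CK^4n^{-1}\sqrt{\max(n^{1/3},\underline R)/n}.$$
Since $\min_RD_R^2\le\omega^2M^2$ and $\mathrm E(\omega^2K^4)\le C$, the upper bound in (3) follows. ∎

### Proof of the lower bounds in Theorem 1

The variables $\kappa$ and $\sqrt N\eta$ are independent. They have second moments at least $c$ and bounded fourth moments, and $\mathrm E\eta=0$. Apply the Paley–Zygmund inequality to $\kappa^2$ and to the positive and negative parts of $\sqrt N\eta$. This gives an $\mathcal X$-measurable event $\mathcal E'\subset\mathcal E$, of probability at least $c$, on which $\omega\le C$, $|\kappa|\ge c$ and $\operatorname{sgn}(\kappa)\sqrt N\eta\ge c$.

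We condition on $\mathcal X$, work on $\mathcal E'$, and take $\kappa>0$. The other case follows by reversing all signs. For some $c_1>0$,
$$(\eta+\kappa R/T)/\omega\ge2c_1\ell_R. \tag{A.6}$$
We have $R\chi_R\psi_R\le1+2R\ell_R\chi_R$, and $\lambda\chi_R\to0$ uniformly for $n^{1/3}\le R\le\overline R$. By Lemma A.1(1), outside a negligible event,
$$U_R\ge S_R-\lambda+c_1R\ell_R\qquad(n^{1/3}\le R\le\overline R). \tag{A.7}$$

Let $\epsilon=c_0n^{-1/2}$, with $c_0\le\min(1,c_1)/4$ small. For any nonsingular window, the intercept gives $\sum_j\pi_{jR}=1$, so $\sum_j\pi_{jR}^2\ge1/R$. By Lemma A.2,
$$\mathrm P(|D_R|\le\epsilon\mid\mathcal X)\le C\epsilon\sqrt R. \tag{A.8}$$
For $R\le n$, this is at most $1/2$. For $R>n$, the central limit theorem gives $\mathrm P(S_R\ge\lambda\mid\mathcal X)\ge1/3$, and then (A.7) gives $D_R>\epsilon$. This proves the lower bound in (2).

For (3), let $k=\max(\lceil n^{1/3}\rceil,R_*)$. Every candidate $R<k$ satisfies $R<n^{1/3}$, and (A.8) sums to at most $Cc_0$ over these windows. The central limit theorem gives $\mathrm P(S_k\ge\sqrt k\mid\mathcal X)\ge c$. Hence, for small $c_0$, the event
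$$E_1=\{S_k\ge\sqrt k\}\cap\{|D_R|>\epsilon\text{ for all candidates }R<k\}\in\mathcal G_k$$
has conditional probability at least $c$.

Take $W$ from (A.4) with $i=k$. Let $\varphi(t)=t$ for $t\le2$ and $\varphi(t)=-c_1t/8$ for $t>2$. Define
$$E_2=\{W(t)\ge-\sqrt k/2+\sqrt n\,\varphi(t/n)\text{ for all }t\ge0\}.$$
By scaling, $\mathrm P(E_2)=\mathrm P(x+W\ge\varphi)$ with $x=\frac12\sqrt{k/n}\le\frac12$. By (B), the process $x+W(t)-t$ stays positive on $[0,2]$ and ends above $1$ with probability at least $(1-e^{-x})\mathrm P(W(2)\ge3)$. Given this, $x+W$ stays above $\varphi$ forever with probability at least $1-e^{-3c_1/4}$. Thus $\mathrm P(E_2)\ge c\sqrt{k/n}$.

Suppose that $E_1$, $E_2$, (A.4) and (A.7) hold. For $k\le R\le n$, we have $(R-k-\lambda^2)/2\le v_R\le2n$, so
$$U_R\ge\frac{\sqrt k}2-3\lambda^2+\frac{R-k}{2\sqrt n}>\frac{\sqrt k}4+\frac{R-k}{4\sqrt n}\ge\epsilon R .$$
For $R>n$, we have $v_R\le2R$ and $\ell_R\ge n^{-1/2}/2$, so
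$$U_R\ge\frac{\sqrt k}2-2\lambda^2-\frac{c_1R}{4\sqrt n}+\frac{c_1R}{2\sqrt n}>\epsilon R .$$
Since $\omega\ge1$, every candidate has $|D_R|>\epsilon$. The events $E_1$ and $E_2$ are conditionally independent. Therefore $\mathrm E\min_RC^0_{NT}(R)\ge c\epsilon^2\sqrt{k/n}$, which is the lower bound in (3). ∎

### Proof of Theorem 2

Work on $\mathcal E$ and take $W$ from (A.4) with $i=0$. By (A.1), $|v_m-m|\le\lambda\sqrt m$. Gaussian bounds on Brownian increments then give $|S_{\lfloor t\rfloor}-W(t)|\le C\lambda^2(1+t)^{1/4}$ for $t<T$, outside a negligible event.

Extend $S$ as a constant after $T-1$. Since $R\le T^{1-\theta}$, the range $t\ge T$ has exponentially small weight in the next integral. Summation by parts gives
$$\sum_{j\ge1}\varpi_ja_j\varepsilon_j=R^{-2}\int_0^\infty e^{-t/R}S_{\lfloor t\rfloor}\,dt=\frac{G(\log R)}{\sqrt{2R}}+O(\lambda^2R^{-3/4}),$$
where $G(\log R)=\sqrt{2/R}\int_0^\infty e^{-t/R}\,dW(t)$. The covariance of $G(\log R)$ and $G(\log R')$ is $2\sqrt{RR'}/(R+R')$, so $G$ is the process in (P). By Lemma A.1(1), uniformly on $\Theta$ and outside a negligible event,
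$$\frac{\sqrt{2R}}\omega D_R=G(\log R)+\frac{\sqrt{2R}}{\omega}\Big(\eta+\frac{\kappa R}T\Big)+o\big(1+\sqrt R\,\ell_R\big). \tag{A.9}$$
The bound on the last term is nonrandom. Fix a small $\iota>0$.

*Upper bound.* Taking $R=\lfloor T^{2/3}\rfloor$ shows that $\inf_RD_R^2\prec1/n$. If $\underline R\ge nT^{-2\iota}$, this gives the upper bound in (4) up to a factor $T^{O(\iota)}$.

Otherwise, consider $R\in[\underline R,nT^{-\iota}]$. On this interval, the last two terms of (A.9) are $o(1)$. By Lemma A.1(3), either $\inf_RD_R^2=0$ or $D_R$ has constant sign there. In the second case, $G$ or $-G$ stays above $-o(1)$ on an interval of length $\log(nT^{-\iota}/\underline R)$. By (P), this has probability at most $(\underline RT^\iota/n)^{3/16+o(1)}$. The upper bound again follows up to a factor $T^{O(\iota)}$.

*Lower bound.* Work on $\mathcal E'$, where (A.6) holds. Let $\epsilon_T\to0$ exceed both $1/\log T$ and twice the $o(1)$ factor in (A.9). By (P), with conditional probability $(R_*T^{-\iota}/n)^{3/16+o(1)}$, we have $G(\log R)\ge\epsilon_T$ for all $R\in[R_*,nT^\iota]$. On that event, (A.9) gives $D_R\ge c\epsilon_T(nT^\iota)^{-1/2}$ for every candidate $R\le nT^\iota$.

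For larger $R$, we have $\sqrt R\,\ell_R\ge T^{\iota/2}/2$, while $\sup_{[0,\log T]}|G|\prec1$. Hence $D_R\ge c\ell_R\ge cn^{-1/2}$ for those $R$. This gives the lower bound up to a factor $T^{-O(\iota)}$. Since $\iota$ is arbitrary, (4) follows. ∎

### Proof of Theorem 3

*Upper bound.* We use the notation of the proof of Lemma A.1, with rolling weights and $R=R_0$. That proof shows that, outside a negligible $\mathcal X$-measurable event, $V\ge cI$ and $|H^{-1}|\le C$. It also shows that $\hat z_j=\Phi z_j+O_\prec(\psi_{R_0})$, where $\Phi=\operatorname{diag}(H,I_q)$.

Let $H(u)=\hat A^\top\Lambda(u)$ and $\xi_j=\hat A^\top e_j$. We have the exact identity
$$\tilde f_j=H(1-j/T)f_j+\xi_j .$$
The function $H(\cdot)$ inherits the Hölder bounds of $\Lambda$. Since $H(1)=H$, its inverse is bounded on $[1-R_0/T,1]$. On this interval, the function $\delta^0(u)=(\alpha(u)^\top H(u)^{-1},\beta(u)^\top)^\top$ therefore has Hölder smoothness $s$ with a nonrandom constant. Moreover, $\mu_j=\delta^0(1-j/T)^\top\hat z_j+O(|\xi_j|)$. By Taylor's theorem, there is a vector $\varrho$ with
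$$\mu_j=\varrho^\top Z_j+u_j,\qquad |u_j|\le C|\xi_j|+C|\hat z_j|(R_0/T)^s\qquad(0\le j\le R_0).$$

The eigenvector equation gives $\xi_j=V^{-1}\sum_i\varpi_i\tilde f_i\,x_i^\top e_j$. Since $\sum_i\varpi_i|V^{-1}\tilde f_i|^2=\operatorname{tr}V^{-1}\le C$,
$$|\xi_j|^2\le C\sum_i\varpi_i(x_i^\top e_j)^2 .$$
By Assumption 2, $\|x_i^\top e_j\|_4\le CN^{-1/2}+|\Gamma_{ij}|$. The right side above thus has $L^2$ norm at most $C(1/N+1/R_0)$. Also, $|\hat z_j|\le|x_j|+|w_j|$, which has bounded moments.

By Assumption 1 and summation by parts, $R_0^{-1}\sum_{j=1}^{R_0}Z_jZ_j^\top=\mathcal H\otimes\Phi\Sigma\Phi^\top+o(1)$ outside a negligible event. Here $\mathcal H$ is the Hilbert matrix of order $\lceil s\rceil$, which is positive definite. Before truncation, the pilot is therefore $\sum_j\pi_jy_j$, with $\mathcal X$-measurable weights satisfying $\sum_j\pi_jZ_j=Z_0$ and $\sum_j\pi_j^2\le C|\hat z_0|^2/R_0$. Its error is
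$$\sum_j\pi_j\varepsilon_j+\sum_j\pi_ju_j-u_0 .$$
The Cauchy–Schwarz inequality gives $\mathrm E(\ddot y-\mu_0)^2\le C\{1/R_0+1/N+(R_0/T)^{2s}\}$, as required.

*Lower bound.* In the benchmark model, the conditional variance of $\mu_0$ given the data is $1/(N+1)$. This gives the term $1/N$.

Next let $h=T^{-1/(2s+1)}$, and let $g$ be smooth and supported in $[-1,1]$, with $g(0)=1$. Add $c_2h^sg((1-u)/h)$ to the intercept of the benchmark model. For small $c_2$, the new model belongs to $\mathcal P_s$. Even when $\mathcal X$ is revealed, finite Fisher information bounds the squared Hellinger distance between the two laws by $Cc_2^2Th^{2s+1}=Cc_2^2$. The two targets differ by $c_2h^s$. For small $c_2$, Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that one of the two risks is at least $ch^{2s}$. ∎

### Proof of Theorem 4 and Corollary 1

As in the proof of Theorem 2 of Djogbenou (2026), definition (1) and the triangle inequality give
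$$C^0_{NT}(\hat R)^{1/2}\le\inf_{R\in\Theta}C^0_{NT}(R)^{1/2}+2|\ddot y-\mu_0|. \tag{A.10}$$
The maximal risk of $\hat R$ is thus at most a constant times the sum of two rates: that of Theorem 3, and that of (3) or (4).

Conversely, any rule $\check R$ defines a forecast, so its maximal risk is at least the rate in Theorem 3. It also satisfies $C^0_{NT}(\check R)\ge\inf_RC^0_{NT}(R)$. Hence (3) or (4), applied to the affine benchmark model, is a second lower bound.

It remains to simplify the sum. If $N\le T^{2/3}$, the term $1/N$ dominates both the sum and the rates in (5) and (6). Otherwise $n\asymp T^{2/3}$ and $R_*=\underline R$. Substitution gives (5), and it gives (6) because $2s/(2s+1)\ge4/5>19/24$.

In the two positive cases of the corollary, the risk of the pilot is $o(\mathrm E\inf_RC^0_{NT}(R))$ uniformly on $\mathcal P_s$. Minkowski's inequality and (A.10) give the limit. For $s<4$, the denominator is uniformly $O(T^{-8/9})$, while the maximal risk of any rule is at least $cT^{-2s/(2s+1)}$. ∎

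### Proof of Lemma A.1

Write $\chi=\chi_R$, $\psi=\psi_R$ and $\hat A=\hat A_R$. Note that $\chi\le T^{-c}$. The moment assumptions, independence and a union bound give
$$z_j,\ e_j,\ \varepsilon_j\prec1,\qquad \Lambda_0^\top e_j,\ \ e_i^\top e_j-\Gamma_{ij}\prec N^{-1/2},\qquad(\Lambda_i-\Lambda_0)^\top e_j\prec N^{-1/2}i/T,$$
$$\sum_{j\le m}(z_jz_j^\top-\Sigma),\ \ \sum_{j\le m}z_j\varepsilon_j\prec\sqrt m,\qquad \sum_{j\le m}z_je_j^\top\Lambda_0,\ \ \sum_{j\le m}(e_i^\top e_j-\Gamma_{ij})f_j\prec\sqrt{m/N}.$$
Summation by parts transfers these bounds to $\varpi$-weighted sums, simultaneously in $R$. Under discounting, indices above $R\log^2T$ have total weight $O(T^{-p})$ for every $p$, so we may ignore them. For both schemes, $\sum_j\varpi_j=1+O(1/R)$ and $\sum_jj\varpi_j=\nu R+O(1)$.

*The factors.* Define
$$d_j=(\Lambda_j-\Lambda_0)f_j+e_j,\qquad g_j=\Lambda_0^\top x_j=f_j+\Lambda_0^\top d_j,\qquad\Delta_{ij}=x_i^\top x_j-g_i^\top g_j .$$
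Then $\Lambda_0^\top d_j\prec\chi$ and
$$\Delta_{ij}=d_i^\top(I-\Lambda_0\Lambda_0^\top)d_j=e_i^\top e_j+O_\prec(\chi^2).$$
Since $\sum_i|\Gamma_{ij}|\le C$,
$$\sum_i\varpi_i|\Delta_{ij}|\prec\chi,\qquad\sum_i\varpi_i\Delta_{ij}g_i\prec\frac1R+\frac1{\sqrt{NR}}+\chi^2\le C\chi^2. \tag{A.11}$$

Let $Q=\sum_i\varpi_ix_ix_i^\top$, let $V=\hat A^\top Q\hat A$ be the diagonal matrix of its $r$ leading eigenvalues, and let $H=\hat A^\top\Lambda_0$. With $\Sigma_f=\mathrm Ef_jf_j^\top$, we have $\Lambda_0^\top Q\Lambda_0=\Sigma_f+O_\prec(\chi)$. The Courant–Fischer theorem gives $V\ge cI$.

The equation $\hat A^\top Q=V\hat A^\top$ gives $V\tilde f_j=\sum_i\varpi_i\tilde f_i\,x_i^\top x_j$ and $\sum_i\varpi_i\tilde f_ig_i^\top=VH$. Therefore
$$\tilde f_j-Hg_j=V^{-1}\sum_i\varpi_i\Delta_{ij}\tilde f_i .$$
Since $|\tilde f_i|\le|x_i|\prec1$, the first bound in (A.11) gives $\tilde f_j-Hg_j\prec\chi$. Substituting this on the right and using both bounds improves it to $\tilde f_j-Hg_j\prec\chi^2$.

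Next, $V=\sum_i\varpi_i\tilde f_i\tilde f_i^\top=H\Sigma_fH^\top+O_\prec(\chi)$, so $|H^{-1}|\le C$. The weights $\pi_{jR}$ are invariant under nonsingular transformations of the regressors. We may therefore replace $\tilde f_j$ by $H^{-1}\tilde f_j$, so that
$$\hat z_j=z_j+\begin{pmatrix}\Lambda_0^\top d_j\\0\end{pmatrix}+O_\prec(\chi^2). \tag{A.12}$$

*The weights and the noise.* By (A.12), $\sum_{j\ge1}\varpi_j\hat z_j\hat z_j^\top=\Sigma+O_\prec(\chi)$. Hence $\pi_{jR}=\varpi_j\{\omega a_j+O_\prec(\chi)\}$.

Conditionally on $\mathcal X$, Rosenthal's inequality gives $\sum_{j\le m}\Lambda_0^\top d_j\varepsilon_j\prec\sqrt m\max_{j\le m}|\Lambda_0^\top d_j|$. Thus $\sum_j\varpi_j(\hat z_j-z_j)\varepsilon_j\prec\chi^2$. Since $\sum_j\varpi_jz_j\varepsilon_j\prec R^{-1/2}$,
$$\sum_j\pi_{jR}\varepsilon_j=\omega\sum_j\varpi_ja_j\varepsilon_j+O_\prec(\chi^2).$$

*The bias.* Let $u_j=\mu_j-\delta_0^\top\hat z_j$. Because $\sum_j\pi_{jR}\hat z_j=\hat z_0$, we have $b_R=\sum_j\pi_{jR}u_j-u_0$. Expand $\delta$ and $\Lambda$ to first order; the expansion is exact in an affine model. By (A.12),
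$$u_j=-\frac jT\gamma^\top z_j-\alpha_0^\top\Lambda_0^\top e_j+O_\prec(\chi^2).$$
In particular, $u_j\prec\psi$ and $u_0=-\eta+O_\prec(\chi^2)$. The bounds at the start of the proof now give
$$\sum_j\pi_{jR}u_j=z_0^\top\Sigma^{-1}\sum_j\varpi_jz_ju_j+O_\prec(\chi\psi)=-\frac{\nu R}T\gamma^\top z_0+O_\prec(\chi\psi).$$
This proves parts 1 and 2.

*Continuity.* If $v\perp\Lambda_0$, then $v^\top x_j=v^\top d_j$. The $(r+1)$th eigenvalue of $Q$ is therefore at most
$$\Big|\sum_j\varpi_jd_jd_j^\top\Big|=\Big\{\sum_{i,j}\varpi_i\varpi_j(d_i^\top d_j)^2\Big\}^{1/2}\prec\chi .$$
Since $V\ge cI$, the leading eigenspace is separated from the rest of the spectrum, and it varies continuously with $R$. The forecast depends on $\hat A$ only through this space, and the regression is nonsingular. This proves part 3. ∎

### Proof of Lemma A.2

Omit the zero coefficients. If some $c_j^2>1/2$, the upper bound follows from the bounded density of $\varepsilon_j$. Suppose not.

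The characteristic function $\phi$ of $\varepsilon_1$ is square integrable and satisfies $|\phi(t)|\le e^{-c\min(t^2,1)}$. Apply Hölder's inequality with exponents $c_j^{-2}$, and split each integral at $|c_jt|=1$. For $M\ge0$, this gives
$$\int_{|t|>M}\prod_j|\phi(c_jt)|\,dt\le\max_j\int_{|t|>M}|\phi(c_jt)|^{1/c_j^2}dt\le\int_{|t|>M}e^{-ct^2}dt+C\max_j\frac{e^{-c/c_j^2}}{|c_j|}.$$
Fourier inversion with $M=0$ gives the upper bound. As $\max_j|c_j|\to0$, the product $\prod_j\phi(c_jt)$ converges locally uniformly to $e^{-t^2/2}$. By the display, the density then converges uniformly to the standard normal density. This gives the lower bound. ∎

### Proof of Lemma A.3

Let $I$ be the set of integers in $[i+k/2,i+k]$, and let $J=\{R\in I:|a_R|\ge1/2\}$. By (A.1) and the Cauchy–Schwarz inequality,
$$|I|/2\le\sum_{j\in I}a_j^2\le|I|/4+C(|J||I|)^{1/2},$$
so $|J|\ge ck$. Let $X$ be the number of $R\in J$ with $|U_R|\le k^{-1/2}$.

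For $R\in J$, we have $|\mathrm E(U_R\mid\mathcal G_i)|\le2\lambda^2+kKn^{-1/2}\le3\lambda^2=o(\sqrt k)$. The remaining part of $U_R$ is $\sum_{i<j\le R}a_{jR}\varepsilon_j$. By (A.1) and (A.2), its coefficients have Euclidean norm of order $\sqrt k$, and each is at most $2\lambda$ in absolute value. Lemma A.2 gives $\mathrm P(|U_R|\le k^{-1/2}\mid\mathcal G_i)\ge c/k$. Hence $\mathrm E(X\mid\mathcal G_i)\ge c$.

For $R<R'$ in $J$, the norm of $(a_{jR'})_{R<j\le R'}$ is at least $|a_{R'R'}|\ge1/4$. It is at least $c\sqrt{R'-R}$ when $R'-R\ge\lambda^3$. By the upper bound in Lemma A.2,
$$\sum_{R'\in J,\ R'>R}\mathrm P\big(|U_{R'}|\le k^{-1/2}\mid\mathcal G_R\big)\le Ck^{-1/2}\big(\lambda^3+\sqrt k\big)\le C .$$
Since $U_R$ is $\mathcal G_R$-measurable, $\mathrm E(X^2\mid\mathcal G_i)\le C\,\mathrm E(X\mid\mathcal G_i)$. Therefore
$$\mathrm P(X>0\mid\mathcal G_i)\ge\frac{\mathrm E(X\mid\mathcal G_i)^2}{\mathrm E(X^2\mid\mathcal G_i)}\ge c .\qquad∎$$

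### Proof of Lemma A.4

For every $m\le n$,
$$\mathrm E(1+Y_n^2/n\mid\mathcal G_m)\le C(K^2+Y_m^2/n). \tag{A.13}$$
Taking $m=i$ settles the case $u\le2k$. Suppose $u>2k$. After rounding down, we may assume that $u$ is an integer.

Outside a negligible event, every step of $Y$ up to time $n$ is at most $2\lambda^2$ in absolute value. On $B$, the process $Y$ then has constant sign on $[i+k,i+u]$. We treat the positive sign; the negative sign is handled in the same way.

Apply (A.4) from time $i+k$. Set $v=v_{i+u}\asymp u$ and
$$X(t)=|Y_{i+k}|+3\lambda^2+2Kn^{-1/2}t+W(t).$$
Consecutive values of $v_m$ differ by at most $\lambda^2$. Outside a negligible event, $W$ therefore oscillates by at most $\lambda^2$ between them. Also, $m-i-k\le2v_m+\lambda^2$. It follows that $X(t)\ge Y_m$ for $v_m\le t\le v_{m+1}$. Positivity of $Y$ on $[i+k,i+u]$ thus implies that $X>0$ on $[0,v]$ and that $0<Y_{i+u}\le X(v)$.

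Use (A.13) at $m=i+u$, and then (B) with $1-e^{-x}\le x$. Up to a negligible term, the required expectation is at most
$$\frac Cu\,\mathrm E\Big[X(0)\,|X(v)|\,\big(K^2+X(v)^2/n\big)\ \Big|\ \mathcal G_i\Big].$$
The conditional $L^4$ norms of $X(0)$ and $X(v)$ are at most $CK\sqrt k$ and $CK\sqrt u$. Since $u\le n$, Hölder's inequality gives the bound $CK^4\sqrt{k/u}$. ∎
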